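# WHAT SOFTNESS BUYS WHEN THE ENCODER HAS MEMORY: A FLOOR FOR THE OVERLAPPING MAP EQUATION, TIGHT ON RAMANUJAN GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The differentiable versions of the map equation and of structural entropy are bits-back rates of an encoder that draws each module label from the current vertex alone. Overlapping and higher-order map equations also let the label depend on the path. We determine what this freedom is worth, for two-level codes of the random walk on an undirected graph, by optimizing over *all* stationary encoders with $K$ modules.

On every $d$-regular graph with $N\ge K$ vertices, the optimum is at most $\log(N/K)+\Psi(\log K,\log d)+O(\log\log K)$, where $\Psi(R,g)\le\sqrt{Rg}$ is explicit and piecewise linear. It is at least $\log(N/K)+\Psi(\log K,2\log\frac1\lambda)-O(\log\log K)$, where $\lambda$ is the second singular value of the walk. Both bounds extend to weighted graphs. On non-bipartite Ramanujan graphs of every degree $d\ge3$, we determine the excess over $\log(N/K)$ up to a factor $1+o(1)$ as $K\to\infty$.

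Thus, when $\log d=o(\log K)$, every $d$-regular graph saves as many bits, to first order, as $K$ disconnected components. On Ramanujan graphs of growing degree, this compression without communities begins at $K=d^{1+o(1)}$. If the encoder sees only a fixed window of $w$ vertices, the best saving is $(\frac{w-1}{w+1}+o(1))\log K$, provided $d\to\infty$, $\lambda\to0$ and $\log d=o(\log K)$. With no limit on $K$, the degree sequence of an unweighted graph determines its optimum to within $\log(1+\log N)+3$ bits.

## 1 INTRODUCTION

The map equation (Rosvall and Bergstrom, 2008) and structural entropy (SE; Li and Pan, 2016) score a clustering by how well it compresses a random walk. Several extensions let a vertex belong to more than one module. Neuromap uses soft assignments (Blöcker et al., 2024). The overlapping map equation keeps the walker in its current module for as long as possible (Esquivel and Rosvall, 2011). Memory networks cluster short paths (Rosvall et al., 2014; Edler et al., 2017). In each case a shorter code is read as evidence of modular structure.

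Anonymous (2027) showed that the soft objectives are net rates of a *memoryless* stochastic encoder whose randomness is refunded. That paper also found a *floor* for soft SE: a value reached on every graph without using its structure, $\log_2(K)/K$ bits below the one-module code. It found no such floor for the map equation, where softness gained at most $10^{-3}$ bits on its small instances.

Once a soft objective is the rate of an encoder, we can ask for the best encoder. This puts all three extensions in one optimization problem and asks what multiple membership can buy in principle. Our contributions:

1. **A floor of unbounded depth** (§4.1). On every graph, one construction comes within $\sqrt{h\log K}+O(\log\log K)$ bits of the best rate that $K$ modules could give for those degrees. Here $h$ is the entropy rate of the walk (Theorem 1). With unlimited modules, the optimum is within $\log(1+\log N)+3$ bits of $h$ (Theorem 2).
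2. **A converse for all encoders** (§4.2). The formula for the floor, with $h$ replaced by $2\log(1/\lambda)$, is a lower bound up to $O(\log\log K)$. It allows arbitrary memory, look-ahead and refunded randomness (Theorem 3).
3. **The extremal graphs and a threshold** (§4.3). As $K\to\infty$ with $K\le N$, non-bipartite Ramanujan graphs are asymptotically the least compressible regular graphs (Theorem 4). For growing degree we obtain their whole compression curve (Corollary 2).
4. **The published objectives** (§5). We find the leading constant for windows of fixed length on strong sparse expanders (Theorem 5). We also show that the objective of Esquivel and Rosvall has a square-root floor of its own (Proposition 1).

Table 1: Optimal bits per step on $d$-regular non-bipartite Ramanujan graphs with $d\to\infty$ and $\log d=o(\log N)$. The one-module code costs $\log N$.

| encoder | modules | optimal rate |
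|---|---|---|
| memoryless (partitions, Neuromap) | $N$ | $(1-o(1))\log N$ |
| window of fixed length $w$ | $N$ | $(\frac{2}{w+1}+o(1))\log N$ |
| Esquivel–Rosvall cover | $N$ | between $1-o(1)$ and $2+o(1)$ times $\sqrt{\log N\log d}$ |
| arbitrary | $N$ | $(1+o(1))\sqrt{\log N\log d}$ |
| arbitrary | unlimited | $\log d+O(\log\log N)$ |

**In one sentence.** With memory and many modules, softness compresses sparse graphs whether or not they have communities, and on the best expanders we can say by how much.

## 2 PRELIMINARIES

Let $G$ be an undirected weighted graph on $[N]$ with positive degrees $d_x$ and no self-loops. Regular graphs are simple and unweighted. Let $(X_t)_{t\in\mathbb Z}$ be the stationary walk, with law $\pi_x\propto d_x$ and transition operator $P$. Let $\Pi$ be the projection onto constants in $L^2(\pi)$. Logarithms are binary, and
$$H_1=H(X_0),\qquad h=H(X_1\mid X_0),\qquad \lambda=\|P-\Pi\|,\qquad \gamma=2\log(1/\lambda).$$
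We call a $d$-regular graph *Ramanujan* if $d\ge3$ and $\lambda\le2\sqrt{d-1}/d$, which excludes bipartite graphs. Infinite families exist for every $d\ge3$ (Lubotzky et al., 1988; Huang et al., 2024). Throughout, $K\ge2$, and $O(\log\log K)$ means $O(\log(2+\log K))$.

Put $R_K=\max_{c:[N]\to[K]}H(c(X_0))\le\log K$. If $\max_x\pi_x\le1/K$, then $R_K\ge\log K-1$: adding each vertex to the currently lightest class keeps every class at mass at most $2/K$.

The function that governs both of our bounds is
$$\Psi(R,g)=\inf_{r=0,1,2,\dots}\frac{R+r(r+1)g}{2r+1}\qquad(R,g\ge0).$$
It is nondecreasing in both arguments and homogeneous of degree one. Also $\Psi(R,0)=0$ and $\Psi(R,g)\le R$.

**Lemma 1 (an interpolated square root).** *Let $\psi$ be the piecewise linear function with $\psi(r^2)=r$ for $r=0,1,\dots$. For $g>0$ we have $\Psi(R,g)=g\,\psi(R/g)$, the infimum is attained at $r=\lfloor\sqrt{R/g}\rfloor$, and $\sqrt{Rg}-g/4\le\Psi(R,g)\le\sqrt{Rg}$. For $g\ge0$ and every integer $b\ge1$,*
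$$R+\lfloor b^2/4\rfloor g\ \ge\ b\,\Psi(R,g).\tag{1}$$

*Proof.* As a function of $x=R/g$, the $r$-th expression is $g$ times the line through $(r^2,r)$ and $((r+1)^2,r+1)$. The concave function $\psi$ is the minimum of these lines. On the $r$-th piece, $\sqrt x-\psi(x)=(\sqrt x-r)(r+1-\sqrt x)/(2r+1)\in[0,\frac14]$. For odd $b$, (1) follows from the definition. For even $b$, it is the average of the inequalities for $b-1$ and $b+1$. □

## 3 ENCODERS WITH MEMORY, AND WHICH OBJECTIVE EACH ONE IS

**Definition 1 (encoder).** An *encoder with $K$ modules* is a $[K]$-valued process $(Z_t)$ that is jointly stationary with the walk. Its volumes, entry rates and *refund* are
$$V_k=\Pr(Z_0=k),\qquad q_k=\Pr(Z_0=k\ne Z_{-1}),\qquad B=\lim_{T\to\infty}\tfrac1TH(Z_1^T\mid X_1^T).$$
By subadditivity, the limit exists and equals the infimum over $T$. We discard labels with $V_k=0$.

**Definition 2 (net rates).** The map code length $L_{\rm code}$ is the minimum of
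$$\mathbb E\Big[\log\frac1{\theta_{Z_0}(X_0)}+\mathbf 1[Z_0\ne Z_{-1}]\Big(\log\frac1{\theta_{Z_{-1}}(\mathrm{exit})}+\log\frac1{\alpha(Z_0)}\Big)\Big]$$
over distributions $\alpha$ on $[K]$ and $\theta_k$ on $[N]\cup\{\mathrm{exit}\}$. This is the usual map equation evaluated at the encoder's use rates. The SE code length is $H_{\rm code}=H(X_0\mid Z_0)+\sum_kq_k\log(1/V_k)$. The net rates are
$$L_{\rm net}=L_{\rm code}-B,\qquad H_{\rm net}=H_{\rm code}-B.$$
We write $L^*(G,K)$ for the infimum of $L_{\rm net}$ over all encoders with $K$ modules. The *saving* is $H_1-L_{\rm net}$.

**Definition 3 (window).** An encoder has *window $w$* if, given the walk, its labels are independent and $Z_t$ is drawn from a fixed kernel $S(\cdot\mid X_{t-w+1},\dots,X_t)$.

These definitions contain the published objectives:

- For window 1, $L_{\rm net}$ is Neuromap's loss and $H_{\rm net}$ is the soft-SE plug-in (Anonymous, 2027, Theorem 2 and Proposition 1(c)).
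- A deterministic window-$w$ encoder has $B=0$ and partitions the state nodes of the walk's order-$w$ memory network. Its $L_{\rm code}$ is the two-level map equation of Edler et al. (2017).
- An Esquivel–Rosvall cover defines a Markov chain on vertex–module pairs. Their objective is its $L_{\rm code}$.

**Lemma 2 (basic bounds).** *Every encoder satisfies the following.*

*(a) For all sub-probability vectors $\alpha$ on $[K]$ and $\mu_k$ on $[N]$,*
$$L_{\rm net}\le L_{\rm code}\le\mathbb E\log\frac1{\mu_{Z_0}(X_0)}+\sum_kq_k\log\frac1{\alpha(k)}+2.$$

*(b) $H_{\rm net}-1\le L_{\rm net}\le H_{\rm net}+2$.*

*(c) $L_{\rm net}\ge\max\{h,\ H_1-R_K\}$.*

*(d) $H_1-L_{\rm net}\le1+\sum_k\Pr(Z_0=Z_1=k)\log(1/V_k)$.*

*Proof.* (a) Give the exit symbol probability $\frac12$ and vertex $x$ probability $\mu_k(x)/2$.

(b) The upper bound is (a) with $\alpha=V$ and $\mu_k=\Pr(X_0=\cdot\mid Z_0=k)$. For the lower bound, put $q=\sum_k q_k$. Then $L_{\rm code}\ge H(X_0\mid Z_0)+\sum_kq_k\log(q/q_k)$. Now use $q_k\le V_k$ and $q\log q\ge-1$.

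(c) Write $\theta_k(\mathrm{exit})=\varepsilon_k$ and $\theta_k(x)=(1-\varepsilon_k)\mu_k(x)$. The $\mu$ terms cost at least $H(X_0\mid Z_0)$. The other terms code $Z_0$ given $Z_{-1}$ by a sub-probability kernel, with weight $1-\varepsilon_k$ for $k\to k$ and $\varepsilon_k\alpha(l)(1-\varepsilon_l)$ for $k\to l\neq k$. Hence
$$L_{\rm code}\ge H(X_0\mid Z_0)+H(Z_0\mid Z_{-1}).$$
The right side is at least the entropy rate of $(X,Z)$, which is $h+B$. It is also at least $H_1-I(X_0;Z_0)+B$. Mutual information is convex in the channel, so $I(X_0;Z_0)\le R_K$.

(d) Since $B\le H(Z_0\mid X_0)$, we have $H_1-H_{\rm net}\le\sum_k(V_k-q_k)\log(1/V_k)$. Apply (b). □

By (b), all our bounds on net rates also hold for SE, up to two bits. For a memoryless encoder, $\Pr(Z_0=Z_1=k)\le V_k^2+\lambda V_k$. So (d) gives
$$H_1-L_{\rm net}\le2+\lambda\log K\qquad\text{(window 1)}.\tag{2}$$

**Example 1 (stars).** Let $G$ be $d$-regular and $K=N$. Cut time into triples with a uniformly random phase, and label each triple by its middle vertex. Module $k$ gives probability $\frac14$ to exit, $\frac14$ to $k$ and $\frac1{2d}$ to each neighbour of $k$. With a uniform index book,
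$$L_{\rm code}\le\tfrac13\log N+\tfrac23\log d+2.$$
For $N=2^{24}$ and $d=64$, this is 14 bits on every graph, against $H_1=24$. If the graph is Ramanujan, (2) shows that no memoryless encoder with $N$ modules goes below 16.

## 4 THE FLOOR AND ITS TIGHTNESS

### 4.1 EVERY GRAPH REACHES THE FLOOR

**Theorem 1 (floor).** *For every graph and every colouring $c:[N]\to[K]$, with $R=H(c(X_0))$, some encoder with $K$ modules has*
$$L_{\rm code}\le H_1-R+\Psi(R,h)+\log(2R+3)+4.$$
*Consequently,*
$$0\le L^*(G,K)-(H_1-R_K)\le\Psi(\log K,h)+O(\log\log K).$$

*Proof.* Cut time into blocks of length $b=2r+1$, with a uniform phase independent of the walk. Give every step of a block the colour of the block's middle vertex.

Switches occur only at block starts. So, taking $\alpha$ to be the law of $c(X_0)$, the index term of Lemma 2(a) is at most $R/b$. For the vertex term, note that
$$H(X_j\mid c(X_0))\le H(X_0\mid c(X_0))+H(X_j\mid X_0)=H_1-R+H(X_j\mid X_0).$$
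Revealing the position within the block costs at most $\log b$. Therefore
$$L_{\rm code}\le H_1-R+\frac1b\Big(R+\sum_{j=-r}^rH(X_j\mid X_0)\Big)+\log b+2.\tag{3}$$
Since $H(X_j\mid X_0)\le|j|h$, the sum is at most $r(r+1)h$.

Take $r=\min\{\lfloor\sqrt{R/h}\rfloor,\lceil R\rceil\}$, reading the first entry as infinite if $h=0$. If $r$ equals the first entry, then $(R+r(r+1)h)/b=\Psi(R,h)$. Otherwise $r^2h\le R$, and that quotient is at most $3R/(2R+1)\le2$. In both cases $b\le2R+3$. The lower bound on $L^*$ is Lemma 2(c). □

**Theorem 2 (unlimited modules).** *For every graph,*
$$h\le\inf_KL^*(G,K)\le h+\log(1+H_1-h)+3.$$

*Proof.* Use blocks of length $b=\max\{1,\lceil H_1-h\rceil\}$ with a uniform phase, and label each block by its whole vertex sequence. Let $\alpha$ be the law of that sequence, and let $\mu_k$ be uniform on its vertices. The index term is at most $(H_1+(b-1)h)/b\le h+1$. The vertex term is at most $\log b$. Apply Lemma 2(a) and (c). □

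For an unweighted graph, $H_1$, $R_K$ and $h=\sum_x\pi_x\log d_x$ depend only on the degrees. This limits what a comparison with a null model can show.

**Corollary 1 (margin over a degree-matched null).** *For two unweighted graphs with the same degree sequence, the values $L^*(\cdot,K)$ differ by at most $\sqrt{h\log K}+O(\log\log K)$. With unlimited modules, the optima differ by at most $\log(1+\log N)+3$.*

Partitions behave very differently. By (2), their optimal code lengths separate a regular graph with $K$ equal components from an expander of the same size and degree by at least $(1-\lambda)\log K-2$ bits.

### 4.2 NO ENCODER BEATS THE SPECTRAL BOUND

The encoder of Theorem 1 uses blocks of fixed length, looks at one vertex per block and claims no refund. A general encoder could adapt its switches to the path, hash many vertices into one label, or collect a large refund. The next theorem bounds all such strategies by the same function $\Psi$.

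**Theorem 3 (converse).** *For every graph and every $K\ge2$,*
$$L^*(G,K)\ \ge\ H_1-\log K+\Psi\big(\log K,\ 2\log(1/\lambda)\big)-O(\log\log K),$$
*with an absolute implied constant.*

*Proof.* Put $R=\log K$ and $T=\lfloor R\rfloor+1$. We use only that $\lambda\le2^{-\gamma/2}$. Since $\Psi(R,\gamma)=R$ for all $\gamma\ge R$, we may assume $\gamma\le R$. Put $\Phi=R-\Psi(R,\gamma)\ge0$. By (1),
$$(b-1)R-\gamma\lfloor b^2/4\rfloor\le b\,\Phi\qquad(b\ge1).\tag{4}$$
Fix an encoder. By Lemma 2(b), it suffices to prove
$$\Gamma:=H_1-H_{\rm net}=I(X_0;Z_0)-\sum_kq_k\log\frac1{V_k}+B\ \le\ \Phi+O(\log T).$$

*Step 1: levels.* Let $\phi_k(x)=\Pr(X_0=x\mid Z_0=k)/\pi_x$. Then $\sum_x\pi_x\phi_k(x)=1$ and $\sum_kV_k\phi_k(x)=1$. Define
$$A_{k,0}=[N],\qquad A_{k,j}=\{x:\phi_k(x)\ge2^j\}\quad(1\le j\le T-1),$$
so that $\pi(A_{k,j})\le2^{-j}$. The *level* $j_t$ is the largest $j\le T-1$ with $X_t\in A_{Z_t,j}$.

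Let $u_t=(\log(1/V_{Z_t})-R)_+$. Each label contributes at most $\log(e)/(eK)$ to $\mathbb Eu_t$, so $\mathbb Eu_t\le1$. As $\phi_k\le1/V_k$, we have $\log\phi_{Z_t}(X_t)\le j_t+1+u_t$. Hence
$$I(X_0;Z_0)\le\mathbb Ej_0+2.\tag{5}$$

*Step 2: the refund.* For a pattern $\mathbf a\in\{0,\dots,T-1\}^\ell$, define
$$Q_{\mathbf a}(x_1,\dots,x_\ell)=\sum_kV_k\prod_{i=1}^\ell\mathbf 1[x_i\in A_{k,a_i}].$$
This is the total volume of the labels compatible with the given vertices and levels. For a time interval $I$ on which the label is constant, let $Q_I$ be this quantity at the actual vertices and levels on $I$. The actual label $Z_I$ is compatible. Also $\sum_kV_k\mathbf 1[x\in A_{k,j}]\le2^{-j}$ for every $x$. Therefore
$$2^{-R-u_t}\le V_{Z_I}\le Q_I\le2^{-j_t}\qquad(t\in I).\tag{6}$$

Split $[1,T]$ into maximal *runs* of constant label. Given $X_1^T$, we can describe $Z_1^T$ in three parts. First give the run boundaries, in $T$ bits. Then give the levels, in $T\log T$ bits. Finally give the label of each run $I$, using probabilities $V_k/Q_I$ on the compatible labels. Thus
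$$TB\le H(Z_1^T\mid X_1^T)\le T+T\log T+\mathbb E\sum_{\text{runs }I}\log\frac{Q_I}{V_{Z_I}}.$$
Every run except the first starts at a switch, and $H(Z_1)\le T$. So
$$\mathbb E\sum_{\text{runs }I}\log\frac1{V_{Z_I}}\le T+T\sum_kq_k\log\frac1{V_k}.$$
Combining these bounds with (5) gives
$$T\,\Gamma\le\mathbb E\sum_{\text{runs }I}v(I)+T(\log T+4),\qquad v(I):=\sum_{t\in I}j_t+\log Q_I.\tag{7}$$

*Step 3: expansion makes $Q_I$ small.* Define
$$\rho(\mathbf a)=\frac{a_1+a_\ell}2+\frac12\sum_{i<\ell}\min\{a_i+a_{i+1},\gamma\},\qquad \beta_m(a,a')=\min\Big\{a+a',\ \frac{a+a'+\gamma m}2\Big\}.$$
View indicators as multiplication operators. Writing $P=\Pi+(P-\Pi)$ gives $\|\mathbf 1_AP\mathbf 1_{A'}\|\le\sqrt{\pi(A)\pi(A')}+\lambda$. Multiplying these norms gives the standard expander-walk bound
$$\Pr(X_i\in A_i\text{ for all }i\le\ell)\le\sqrt{\pi(A_1)\pi(A_\ell)}\prod_{i<\ell}\Big(\sqrt{\pi(A_i)\pi(A_{i+1})}+\lambda\Big).$$
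Apply it to the sets $A_{k,a_i}$ and average over $k$. Do the same for a single step of $P^m$. This yields
$$\mathbb E\,Q_{\mathbf a}(X_1^\ell)\le2^{\ell-\rho(\mathbf a)},\qquad \mathbb E\,Q_{(a,a')}(X_0,X_m)\le2^{1-\beta_m(a,a')}.$$

The encoder chooses its runs and levels after seeing the walk, so we need these bounds for all patterns at once. Set
$$M_s=\sum_{\ell=1}^{T}(4T)^{-\ell}\sum_{\mathbf a}2^{\rho(\mathbf a)}Q_{\mathbf a}(X_s^{s+\ell-1})+\frac1{2T^3}\sum_{m=1}^T\sum_{a,a'}2^{\beta_m(a,a')}Q_{(a,a')}(X_s,X_{s+m}).$$
There are $T^\ell$ patterns of length $\ell$, so $\mathbb EM_s\le2$. Define the errors
$$e_s=u_s+\log(1+M_s)+\log(4T),\qquad e(I)=\sum_{t\in I}e_t.$$
By Jensen's inequality, $\mathbb Ee_s\le\log T+5$.

Every term in the definition of $M_s$ is at most $M_s$. So, for every interval $I\subseteq[1,T]$ of constant label, with level sequence $j_I$,
$$\log Q_I\le-\rho(j_I)+e(I),\qquad \rho(j_I)\le R+e(I).\tag{8}$$
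The second inequality uses the lower bound in (6). For $s<s'$ in $I$, we also have $Q_I\le Q_{(j_s,j_{s'})}(X_s,X_{s'})$, and therefore
$$\beta_{s'-s}(j_s,j_{s'})\le-\log Q_I+3e_s.\tag{9}$$

We now show that every run $I$, of length $\ell$, satisfies
$$v(I)\le\ell\,\Phi+35\,e(I).\tag{10}$$

*Step 4: the case $\gamma\le R/4$.* Here $\Phi\ge R/2$ by Lemma 1. Put $\sigma=-\log Q_I$. By (6), $j_t\le\sigma\le R+e_t$ for all $t\in I$.

Let $m=\lceil\ell/2\rceil$. Pair each of the first $\lfloor\ell/2\rfloor$ times $s$ of $I$ with $s+m$. By (9),
$$j_s+j_{s+m}\le\max\{\sigma,\ 2\sigma-\gamma m\}+6e_s.$$
If $\ell$ is odd, the unpaired time has level at most $\sigma$.

Suppose $\gamma m\le\sigma$. Since $m\lfloor\ell/2\rfloor=\lfloor\ell^2/4\rfloor$, summing and applying (4) gives
$$v(I)\le(\ell-1)\sigma-\gamma\lfloor\ell^2/4\rfloor+6e(I)\le\ell\,\Phi+7e(I).$$
Suppose instead $\gamma m>\sigma$. Then
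$$v(I)\le(\lceil\ell/2\rceil-1)\sigma+6e(I)\le\ell R/2+7e(I)\le\ell\,\Phi+7e(I).$$

*Step 5: the case $R/4<\gamma\le R$.* Pairs of times no longer suffice, so we use the whole pattern. By (8) and the definition of $\rho$,
$$v(I)\le\frac12\sum_{t,\,t+1\in I}(j_t+j_{t+1}-\gamma)_++e(I).$$
Cut $I$ between $t$ and $t+1$ whenever $j_t+j_{t+1}\le\gamma$. Consider a resulting piece $U$ with $b$ times, and let $y(U)$ be its contribution to the half-sum. It suffices to show $y(U)\le b\Phi+34e(U)$. For $s\le s'$ in $U$, the second inequality of (8) reads
$$\frac{j_s+j_{s'}}2+\frac{\gamma(s'-s)}2\le R+e([s,s']).\tag{11}$$

If $b=1$, then $y(U)=0$.

If $2\le b\le16$, write $U=[s,s']$ and $R'=R+e(U)$. Then
$$y(U)=\sum_{s<t<s'}j_t+\frac{j_s+j_{s'}}2-\frac{\gamma(b-1)}2.$$
Pair the interior times by reflection about the midpoint. The distances within these pairs sum to $\lfloor(b-2)^2/4\rfloor$. So by (11), the first term is at most $(b-2)R'-\gamma\lfloor(b-2)^2/4\rfloor$. The second is at most $R'-\gamma(b-1)/2$. Since $\lfloor(b-2)^2/4\rfloor+b-1=\lfloor b^2/4\rfloor$, (4) gives
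$$y(U)\le(b-1)R'-\gamma\lfloor b^2/4\rfloor\le b\,\Phi+15e(U).$$

If $b\ge17$, then $U$ contains at least $b/34$ disjoint intervals of 17 times. By (11), each has total error at least $8\gamma-R\ge R$. Hence $y(U)\le bR\le34e(U)$.

This proves (10). Substituting it into (7) gives $\Gamma\le\Phi+36\log T+179$. □

### 4.3 RAMANUJAN GRAPHS ARE ASYMPTOTICALLY THE LEAST COMPRESSIBLE

On a $d$-regular graph, $h=\log d$. If $\lambda\le d^{-1/2+o(1)}$, then $\gamma\ge(1-o(1))\log d$, and Theorems 1 and 3 meet.

**Corollary 2 (compression curve).** *Fix $\kappa>0$. Consider $d$-regular graphs with $d\to\infty$ and $\lambda\le d^{-1/2+o(1)}$, and let $K=d^{\kappa+o(1)}\le N$. Then*
$$H_1-L^*(G,K)=\big(\kappa-\psi(\kappa)+o(1)\big)\log d.$$

The coefficient is $0$ for $\kappa\le1$, then $\frac23(\kappa-1)$ on $[1,4]$, then $\frac15(4\kappa-6)$ on $[4,9]$, and so on. So up to $K=d^{1+o(1)}$, no encoder saves a constant fraction of $\log K$ on these graphs. For every $\kappa>1$, the block encoder does so on all $d$-regular graphs. Between $K=d^{r^2}$ and $K=d^{(r+1)^2}$, blocks of length $2r+1$ are optimal to leading order.

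At fixed degree, $h$ and $\gamma$ differ, and the right parameter is the asymptotic entropy of the walk's position on the $d$-regular tree.

**Theorem 4 (every degree).** *Let $h_d=\frac{d-2}{d}\log(d-1)$. As $K\to\infty$, uniformly over $d\ge3$ and $N\ge K$, every $d$-regular graph on $N$ vertices satisfies*
$$L^*(G,K)\le\log(N/K)+(1+o(1))\,\Psi(\log K,h_d).$$
*If $G$ is Ramanujan, then $L^*(G,K)=\log(N/K)+(1+o(1))\Psi(\log K,h_d)$. For fixed $d$, the excess term is $(1+o(1))\sqrt{h_d\log K}$.* (Proof: Appendix A.)

## 5 BOUNDED MEMORY AND THE PUBLISHED OBJECTIVES

The block encoder uses a clock and looks ahead. The encoders in this section do neither.

### 5.1 WHAT A WINDOW BUYS

**Theorem 5 (window law).** *(a) For $d\ge2$, every $d$-regular graph with $N\ge K$ has a deterministic window-$w$ encoder with $K$ modules and*
$$L_{\rm code}\le\log(N/K)+\Big(\frac2{w+1}+\frac{w^2}d\Big)\log K+w\log d+3.$$

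*(b) For all $w\ge1$ and $\varepsilon>0$, there are $\lambda_0>0$ and $C$ with the following property. On every graph with $\lambda\le\lambda_0$, for every $K$, every window-$w$ encoder with $K$ modules has*
$$L_{\rm net}\ge H_1-\Big(\frac{w-1}{w+1}+\varepsilon\Big)\log K-C.$$

For independent symbols, the constant $2/(w+1)$ comes from closing $w+1$ symbols into a cycle (Kille et al., 2024). An expander need not have any short cycles. The next lemma, proved in Appendix B, builds the cycle in a limit of the window statistics.

**Lemma 3 (light labels must switch).** *Fix $w,k_0\ge1$ and $\delta>0$. Take a sequence of graphs with $\lambda\to0$. On each, take a window-$w$ encoder $Y$ with labels $\{0,\dots,k_0\}$ such that $\Pr(Y_0=k)\le\delta$ for all $k\ne0$. Then*
$$\limsup\Pr(Y_0=Y_1\ne0)\le\frac{w-1}{w+1}+\delta^{1/w}.$$

*Proof of Theorem 5.* (a) Fix a colouring with $K$ classes of size at most $2N/K$, and order the vertices uniformly at random. Label each window by the colour of its least vertex.

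Two consecutive windows span $w+1$ positions. These contain a repeated vertex with probability at most $\binom{w+1}2/d\le w^2/d$. Without a repeat, a switch requires the least of the $w+1$ vertices to come first or last. This has probability $2/(w+1)$. So some fixed order has switching rate at most $2/(w+1)+w^2/d$.

The current vertex is within distance $w-1$ of the class named by its label. At most $(2N/K)d^w$ vertices are that close to a given class. Apply Lemma 2(a) with uniform codebooks.

(b) Choose $\delta\in(0,1)$ with $\delta^{1/w}\le\varepsilon/2$. Call label $k$ *light* if $V_k\le\delta/2$. Merge the light labels greedily into at most $2/\delta+1$ groups of mass at most $\delta$, and send all other labels to $0$. This gives a window-$w$ encoder $Y$. By Lemma 3, there is $\lambda_0>0$, depending only on $w$ and $\varepsilon$, such that
$$p:=\Pr(Y_0=Y_1\ne0)\le\frac{w-1}{w+1}+\varepsilon\qquad\text{whenever }\lambda\le\lambda_0.$$
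In Lemma 2(d), the labels that are not light contribute at most $\log(2/\delta)$. The light labels contribute at most $p\log K+\mathbb Eu_0\le p\log K+1$, with $u_0$ as in §4.2. □

An order-$w$ memory network has $Nd^{w-1}$ state nodes, so its partitions use at most that many modules. Suppose $w$ is fixed, $d\to\infty$, $\lambda\to0$ and $\log d=o(\log N)$. Then Theorem 5 shows that the optimal two-level map equation of that network is
$$\Big(\frac2{w+1}+o(1)\Big)\log N.$$
In particular, second-order state nodes remove a third of the code length, although the walk itself is first-order and the graph is an expander.

### 5.2 THE OVERLAPPING MAP EQUATION HAS A FLOOR

Esquivel and Rosvall (2011) assign each vertex a set of modules. The walker keeps its module if the next vertex belongs to it. Otherwise it picks one of that vertex's modules uniformly. We take the walk without teleportation.

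**Proposition 1.** *Let $G$ be connected and unweighted, with maximum degree $\Delta\ge2$ and $N\ge K$. Some cover by at most $K$ modules has Esquivel–Rosvall code length at most*
$$\log(N/K)+2\sqrt{\log K\log\Delta}+O(\log\log K).$$

*Proof.* Let $p=\sqrt{\log\Delta/\log K}$. If $p\ge\frac12$, one module suffices. Otherwise fix a colouring $c$ with $K$ classes of size at most $2N/K$.

Make one vertex of minimum degree an *anchor*, and make every other vertex an anchor independently with probability $p$. Put each anchor $x$ only in module $c(x)$, and put each non-anchor in every module. The label is then the colour of the last anchor visited. Averaged over the choice of anchors, the switching rate is at most $p+1/N$. A uniform index book therefore costs at most $p\log K+1$.

Let $D_k(x)$ be the distance from $x$ to $c^{-1}(k)$. At most $(2N/K)\Delta^r$ vertices have $D_k=r$. Hence
$$\mu_k(x)=\frac{p(1-p)^{D_k(x)}}{(2N/K)\Delta^{D_k(x)}}$$
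is a sub-probability vector. The distance $D_{Z_0}(X_0)$ is at most the number of distinct non-anchors visited since the last anchor. Given the walk, that number is dominated by a geometric variable of mean $(1-p)/p$. So the vertex term of Lemma 2(a) is on average at most
$$\log(2N/K)+\frac{\log\Delta}p+\log\frac ep.$$
Some choice of anchors is no worse than the average. □

Theorem 3 also bounds these covers from below, which completes Table 1.

## 6 RELATED WORK

The closest work is Anonymous (2027). It supplies the bits-back reading of soft clustering, building on Wallace (1990) and Hinton and van Camp (1993), and the idea of calibrating against a floor. Its observation that the map equation has no floor concerns memoryless encoders and is consistent with (2). Esquivel and Rosvall (2011), Rosvall et al. (2014) and Edler et al. (2017) define objectives with memory and optimize them heuristically. We know of no earlier determination of their optimal values on expanders, and of no sharp bound covering all encoders. The concern that structureless graphs can score well is familiar from modularity (Guimerà et al., 2004).

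Overlapping balls are a known way to reduce the number of times a walk changes blocks (Nodine et al., 1996). Andersen et al. (2012) study the switching probability of a random walk among overlapping clusters. Theorem 1 uses this idea and prices it in bits.

Step 3 of the converse starts from the classical expander-walk estimate (Ajtai et al., 1987; Hoory et al., 2006). Conditioning on distance in the covering tree, as in Appendix A, follows Lubetzky and Peres (2016).

The encoder in Theorem 5(a) is the random minimizer of Schleimer et al. (2003) and Roberts et al. (2004). The cycle count is that of Kille et al. (2024) for forward sampling schemes on independent symbols. Lemma 3 transfers it to arbitrary stochastic labels on expanders, using a limit construction in the style of Elek and Szegedy (2012).

## 7 LIMITATIONS

(1) The results concern optimal values. They do not show that exact minimizers ignore planted communities, or that Infomap's search finds our encoders.

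(2) We treat two-level codes of first-order walks on undirected graphs. As in the published objectives, the codebooks themselves are free. Charging for them gives a different problem.

(3) The error in Theorem 3, as proved, is at most $36\log(1+\log K)+180$ bits, so the converse is informative only asymptotically. Theorem 5(b) gives no explicit $\lambda_0$.

(4) Theorems 1 and 3 leave a gap when $h$ is much larger than $\gamma$, for instance on bipartite graphs. The factor 2 in the Esquivel–Rosvall row of Table 1 is also open.

## REFERENCES

M. Ajtai, J. Komlós, and E. Szemerédi. Deterministic simulation in LOGSPACE. In *STOC*, 1987.

R. Andersen, D. F. Gleich, and V. Mirrokni. Overlapping clusters for distributed computation. In *WSDM*, 2012.

Anonymous. What soft clustering objectives compute, when they are tight, and what softness buys: the case of soft structural entropy. Under review at *ICLR*, 2027.

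C. Blöcker, C. Tan, and I. Scholtes. The map equation goes neural: Mapping network flows with graph neural networks. In *NeurIPS*, 2024. arXiv:2310.01144.

D. Edler, L. Bohlin, and M. Rosvall. Mapping higher-order network flows in memory and multilayer networks with Infomap. *Algorithms*, 10(4):112, 2017. arXiv:1706.04792.

G. Elek and B. Szegedy. A measure-theoretic approach to the theory of dense hypergraphs. *Advances in Mathematics*, 231, 2012.

A. V. Esquivel and M. Rosvall. Compression of flow can reveal overlapping-module organization in networks. *Physical Review X*, 1:021025, 2011. arXiv:1105.0812.

H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral. Modularity from fluctuations in random graphs and complex networks. *Physical Review E*, 70:025101, 2004.

G. E. Hinton and D. van Camp. Keeping the neural networks simple by minimizing the description length of the weights. In *COLT*, 1993.

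S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

J. Huang, T. McKenzie, and H.-T. Yau. Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263, 2024.

B. Kille, R. Groot Koerkamp, D. McAdams, A. Liu, and T. J. Treangen. A near-tight lower bound on the density of forward sampling schemes. *Bioinformatics*, 2024.

A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Transactions on Information Theory*, 62(6), 2016.

E. Lubetzky and Y. Peres. Cutoff on all Ramanujan graphs. *Geometric and Functional Analysis*, 26, 2016.

A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

M. H. Nodine, M. T. Goodrich, and J. S. Vitter. Blocking for external graph searching. *Algorithmica*, 16, 1996.

M. Roberts, W. Hayes, B. R. Hunt, S. M. Mount, and J. A. Yorke. Reducing storage requirements for biological sequence comparison. *Bioinformatics*, 20(18), 2004.

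M. Rosvall and C. T. Bergstrom. Maps of random walks on complex networks reveal community structure. *PNAS*, 105(4), 2008.

M. Rosvall, A. V. Esquivel, A. Lancichinetti, J. D. West, and R. Lambiotte. Memory in network flows and its effects on spreading dynamics and community detection. *Nature Communications*, 5:4630, 2014. arXiv:1305.4807.

S. Schleimer, D. S. Wilkerson, and A. Aiken. Winnowing: local algorithms for document fingerprinting. In *SIGMOD*, 2003.

C. S. Wallace. Classification by minimum-message-length inference. In *Advances in Computing and Information*, 1990.

## A PROOF OF THEOREM 4

Write $R=\log K$. Since $h_d\ge\frac13$, Lemma 1 gives $\Psi(R,h_d)\ge\sqrt{R/3}-1$. Errors of order $\log R$ are therefore negligible. Also $\Psi(R,g)\le\Psi(R,tg)\le t\,\Psi(R,g)$ for $t\ge1$.

By passing to subsequences, it suffices to treat two cases: $d\to\infty$, and $d$ fixed. If $d\to\infty$, then $h=\log d=(1+o(1))h_d$, and Ramanujan graphs have $\gamma\ge\log d-2$. Theorems 1 and 3 give the claim.

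Now fix $d$ and lift the walk to the $d$-regular tree. Let $D_{s,m}$ be the tree distance between its positions at times $s$ and $s+m$. As a process in $m$, this distance is independent of $X_s$. It steps up with probability $1-1/d$ and down otherwise, except that it always steps up from 0. Given $D_{s,m}=r$, symmetry of the tree shows that $X_{s+m}$ is the end of a uniform non-backtracking walk of length $r$ from $X_s$.

**Upper bound.** The distance visits 0 a bounded number of times in expectation. So $\mathbb ED_{0,m}\le\frac{d-2}dm+O(1)$. A sphere of radius $r$ in the tree has at most $\frac32(d-1)^r$ vertices. Describing the distance and then the point on the sphere gives
$$H(X_m\mid X_0)\le h_d\,m+O_d(\log(m+2)).$$
Insert this in (3) for a colouring of entropy at least $R-1$. Choose the block length as in Theorem 1, with $h_d$ in place of $h$. The result is
$$L^*(G,K)\le\log(N/K)+\Psi(R,h_d)+O_d(\log R).$$

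**Lower bound.** For $r\ge1$, non-backtracking walks of length $r$ are counted by a polynomial $p_r$ in the adjacency matrix. It satisfies the standard identity (see Lubetzky and Peres, 2016)
$$p_r(2\sqrt{d-1}\cos\theta)=(d-1)^{r/2}\Big(\frac{d-2}{d-1}\cdot\frac{\sin(r+1)\theta}{\sin\theta}+\frac2{d-1}\cos r\theta\Big).$$
At least $(d-1)^r$ such walks leave each vertex. So on a Ramanujan graph, the corresponding averaging operator has norm at most $(r+1)(d-1)^{-r/2}$ on mean-zero functions. This also holds for $r=0$.

Use the notation of §4.2, and put
$$\beta'_r(a,a')=\min\Big\{a+a',\ \frac{a+a'+r\log(d-1)}2\Big\}.$$
The norm bound gives
$$\mathbb E\big[2^{\beta'_r(a,a')}Q_{(a,a')}(X_s,X_{s+m})\mathbf 1[D_{s,m}=r]\big]\le r+2.$$
Sum the variables in brackets over $1\le m\le T$, $0\le r\le m$ and all levels $a,a'$, and divide by $6T^5$. Call the result $M'_s$. Then $\mathbb EM'_s\le1$.

Fix $\varepsilon\in(0,1)$ and put
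$$\gamma'=(1-\varepsilon)h_d,\qquad W_s=\sup_{m\ge1}\big(\gamma'm-D_{s,m}\log(d-1)\big)_+.$$
The distance dominates a $\pm1$ random walk of drift $(d-2)/d$. Hoeffding's inequality, summed over $m$, gives $\mathbb EW_s=O_{d,\varepsilon}(1)$. Redefine
$$e_s=u_s+W_s+\log(1+M'_s)+2\log(4T).$$
Then (9) holds with $\gamma'$ in place of $\gamma$.

For large $K$ we have $\gamma'\le R/4$, so only Step 4 is needed. That step uses (4), (6) and (9), and does not use (8). Together with (7), it gives
$$L^*(G,K)\ge\log(N/K)+\Psi(R,\gamma')-O_{d,\varepsilon}(\log R).$$
Since $\Psi(R,\gamma')\ge(1-\varepsilon)\Psi(R,h_d)$ and $\varepsilon$ is arbitrary, the theorem follows. □

## B PROOF OF LEMMA 3

Pass to a subsequence along which $\Pr(Y_0=Y_1\ne0)$ converges to its limit superior $p$.

**Step 1: types of windows.** For $1\le j\le w$, we define a countable set $\mathcal T_j$ of formal terms. On each graph, a term denotes a $[0,1]$-valued function of a walk with $j$ vertices. The sets are generated by four rules:

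- Every $\mathcal T_j$ contains the constant 1, and $\mathcal T_w$ contains the label probabilities $S(0\mid\cdot),\dots,S(k_0\mid\cdot)$.
- Each $\mathcal T_j$ is closed under products.
- A term of $\mathcal T_{j-1}$ gives two terms of $\mathcal T_j$, by ignoring the first or the last vertex.
- For $j\ge2$, a term $f\in\mathcal T_j$ gives terms $f^{\leftarrow},f^{\rightarrow}\in\mathcal T_{j-1}$. These are its conditional expectations over the first vertex and over the last vertex, given the other vertices.

For an interval $I\subset\{0,\dots,w\}$ with $1\le|I|\le w$, the *type* $\tau_I\in[0,1]^{\mathcal T_{|I|}}$ lists the values of all terms on $(X_t)_{t\in I}$. Types lie in compact metrizable spaces that do not depend on the graph. Pass to a further subsequence along which their joint law converges, and let $\tau_I$ now denote the limit.

In the limit, the law of $\tau_I$ depends only on $|I|$. The types of subintervals are coordinate projections of $\tau_I$, and products of coordinates are again coordinates.

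We claim that, for $1\le j\le w$,
$$\tau_{[0,j-1]}\text{ and }\tau_{[1,j]}\text{ are conditionally independent given }\tau_{[1,j-1]},\tag{12}$$
where for $j=1$ this means independence.

For $j=1$, any two terms satisfy $|\mathrm{Cov}(f(X_0),g(X_1))|\le\lambda\to0$. So all mixed moments factor in the limit.

For $j\ge2$, take $f,g\in\mathcal T_j$ and $u\in\mathcal T_{j-1}$. On each graph, the Markov property gives
$$\mathbb E\big[f(\tau_{[0,j-1]})\,g(\tau_{[1,j]})\,u(\tau_{[1,j-1]})\big]=\mathbb E\big[(f^{\leftarrow}g^{\rightarrow}u)(\tau_{[1,j-1]})\big].$$
This is an identity between moments of coordinates, so it passes to the limit. By Stone–Weierstrass, it extends to all continuous $u$. Hence the conditional expectation of $fg$ given $\tau_{[1,j-1]}$ is $f^{\leftarrow}g^{\rightarrow}$. Taking $f=1$ or $g=1$ identifies the two factors as conditional means. All conditional mixed moments therefore factor, which proves (12).

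**Step 2: closing the cycle.** Consider the arcs $I$ of $\mathbb Z_{w+1}$ with $1\le|I|\le w$. Give each arc an independent uniform variable $\xi_I$, its *noise*. Let $I^-$ and $I^+$ be $I$ without its last and its first point, respectively.

Since types lie in standard Borel spaces, there are measurable maps $F_j$ with the following properties, for an independent uniform $\xi$. The variable $F_1(\xi)$ has the law of $\tau_{\{0\}}$. For $j\ge2$, $F_j(\tau_{[0,j-2]},\tau_{[1,j-1]},\xi)$ samples $\tau_{[0,j-1]}$ conditionally on these two projections. Define recursively
$$\omega_{\{i\}}=F_1(\xi_{\{i\}}),\qquad\omega_I=F_{|I|}(\omega_{I^-},\omega_{I^+},\xi_I).$$
Thus $\omega_I$ depends only on the noises of arcs inside $I$. We prove the following by induction on $j=|I|$:

(i) $\omega_I$ has the law of $\tau_{[0,j-1]}$. For $j\ge2$, its projections are $\omega_{I^-}$ and $\omega_{I^+}$.

(ii) For $j\ge2$, the conditional law of $\omega_I$ given all noises inside $I^+$ depends only on $\omega_{I^+}$. The same holds for $I^-$.

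(iii) If $I'$ is $I$ shifted forward by one, then $(\omega_I,\omega_{I'})$ has the law of $(\tau_{[0,j-1]},\tau_{[1,j]})$.

For $j=1$, these follow from the construction and (12).

For $j\ge2$, statement (i) follows from (iii) at length $j-1$ and the choice of $F_j$.

For (ii), condition on the noises inside $I^+$. Among them, $\omega_{I^-}$ uses only those inside $I^-\cap I^+$. If $j=2$, there are none. If $j>2$, then (ii) at length $j-1$ shows that the conditional law of $\omega_{I^-}$ depends only on $\omega_{I^-\cap I^+}$, which is a projection of $\omega_{I^+}$. As $\xi_I$ is independent of all these variables, (ii) follows. The other side is symmetric.

For (iii), the noises shared by $\omega_I$ and $\omega_{I'}$ are those inside $I\cap I'=I^+$. Given these noises, the two types are independent. By (ii), their conditional laws depend only on $\omega_{I^+}$. So they are conditionally independent given $\omega_{I^+}$. Together with (i) and (12), this identifies their joint law.

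**Step 3: counting switches.** On each of the $w+1$ arcs of length $w$, draw a label from the label-probability coordinates of $\omega_I$, using fresh independent noise. Let $v_k$ be the probability of label $k$, so that $v_k\le\delta$ for $k\ne0$. By (iii), two consecutive arcs carry the same nonzero label with probability $p$.

We use Finner's inequality (Finner, 1992) in the following form. If nonnegative functions $f_i$ of independent variables are such that each variable affects at most $w$ of them, then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^w)^{1/w}$.

Every point of the cycle is missed by one of the $w+1$ arcs, so each noise affects at most $w$ labels. Hence
$$\Pr(\text{all labels are equal and nonzero})\le\sum_{k\ne0}v_k^{1+1/w}\le\delta^{1/w}.$$
Outside this event, at most $w-1$ consecutive pairs share a nonzero label, because a nonconstant cyclic sequence changes at least twice. Taking expectations gives $(w+1)p\le w-1+2\delta^{1/w}$, which proves the lemma. □
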